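# Convergence of Primal-Dual Binary Optimization: A Two-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PDBO method of Liu, Wang, Ma, Jiang, Wu and Yang applies gradient descent-ascent to a Lagrangian for binary optimization. Their main theorem states that it reaches an $\epsilon$-binary point within $\mathcal O(\|y^0-y^*\|_1/(\beta\epsilon))$ iterations, where $\beta$ is the dual step size and $y^*$ is the limit of the dual iterates. The difficulty is to show that this limit is finite. We give a short proof with no additional hypotheses: one inequality, applied twice, shows that a coordinate with a sufficiently negative multiplier is exactly binary two iterations later. The proof also closes a gap in the original argument, whose explicit dual bound fails for Max-Cut on a single edge.

## 1 Introduction

This note concerns continuous methods for the problem

$$\min_{x\in\{0,1\}^n}F(x), \tag{1}$$

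with no assumption on the objective $F:\{0,1\}^n\to\mathbb R$.

Penalty methods relax Problem (1) to the cube $[0,1]^n$ and charge for fractional coordinates. The exactness of a large concave penalty goes back to Raghavachari [2]. Recent methods use penalties with a sharp peak at $\frac12$ [3, 4]. For one such penalty, Li and Zhou [4, Lemma 2.1] show that a single proximal step gives a binary point once the penalty weight is large. Their reason is that a step ending inside $(0,1)$ has length at most one, while the slope of their penalty is bounded away from zero.

Primal-dual methods instead treat the penalty weights as multipliers. Chiprut, Globerson and Wiesel [5] study gradient descent-ascent (GDA) of this kind for binary regression. Liu et al. [1] propose PDBO for general $F$. Their constraint function has slope zero at $\frac12$, so they add a perturbation for coordinates that stall there.

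The convergence theorem for PDBO is [1, Theorem 3.7], and the only earlier proof we know is the one given there. It bounds the multipliers by following each coordinate forward in time until it reaches an endpoint. We argue backward from a fractional iterate, and need to look back only two steps. Our step-length estimate is the projected-gradient counterpart of the one in [4]. The new point is that two applications of it handle the zero slope at $\frac12$. The final telescoping sum is that of [1].

This note makes two contributions.

- **A Short Proof.** We prove the convergence theorem for every objective, every admissible constraint function and all step sizes. The proof needs no analysis of the gradient's sign, no induction along the trajectory and no estimate of travel time.
- **A Corrected Dual Bound.** We give a counterexample to the auxiliary bound in [1, Proposition 3.3] and supply a valid explicit bound. The convergence theorem itself is unchanged.

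## 2 Preliminaries

We recall the setting of [1].

**Definition 2.1** (Multilinear Extension). The multilinear extension of $F$ is the polynomial

$$f(x):=\sum_{\xi\in\{0,1\}^n}F(\xi)\prod_{i=1}^n x_i^{\xi_i}(1-x_i)^{1-\xi_i}.$$

It agrees with $F$ at binary points, and each of its values on the cube is a convex combination of values of $F$. We write $\Theta:=\max_{x\in[0,1]^n}\|\nabla f(x)\|_1$.

**Definition 2.2** (Constraint Function). A function $g:[0,1]\to\mathbb R$ is *admissible* if it is continuous and convex, vanishes at $0$ and $1$, satisfies $g(x)=g(1-x)$, and has a derivative on $(0,1)$ whose only zero is $\frac12$.

Convexity and symmetry give $g(\frac12)\le g\le0$ and, for $0<r<\frac12$,

$$|g'(x)|\ \ge\ g'(\tfrac12+r)\ >\ 0\qquad\text{whenever } |x-\tfrac12|\ge r. \tag{2}$$

**Remark 2.3.** At $0$ and $1$, $g'$ denotes the one-sided derivative. This may be infinite, as it is for the entropy function. We then use $0\cdot\infty=0$, and the projection $\Pi_{[0,1]}$ sends $-\infty$ to $0$ and $+\infty$ to $1$. Finite substitutes for the endpoint derivatives work equally well, provided they respect (2).

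## 3 Methodology

Section 3.1 recalls the minimax formulation. Section 3.2 states the algorithm and the convergence results. All proofs are in Appendix A.

### 3.1 Primal-Dual Reformulation

For an admissible $g$, the Lagrangian is

$$L(x,y):=f(x)+\sum_{i=1}^n y_i\,g(x_i),\qquad x\in[0,1]^n,\ y\in\mathbb R^n.$$

**Theorem 3.1** ([1, Theorem 3.2]). $\ \inf_x\sup_y L(x,y)=\sup_y\inf_x L(x,y)=\min F$.

We include this identity for completeness. The convergence proof does not use it.

### 3.2 Minimax Optimization

#### 3.2.1 Gradient Descent-Ascent

Fix step sizes $\alpha,\beta>0$ and a tolerance $0<\delta\le\frac12$. The upper limit on $\delta$ is implicit in [1], since the points $\frac12\pm\delta$ must lie in the domain of $g$.

**Algorithm 1** (PDBO [1]). Start from $x^0\in[0,1]^n$ and $y^0\in\mathbb R^n_{++}$. At step $t=0,1,\dots$, compute for each $i$

$$d_i^t:=\frac{\partial L}{\partial x_i}(x^t,y^t)=\frac{\partial f}{\partial x_i}(x^t)+y_i^t\,g'(x_i^t),$$

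and update as follows.

- *Perturbation.* If
$$|x_i^t-\tfrac12|\le\delta,\qquad |d_i^t|\le2\delta,\qquad y_i^t\le0, \tag{3}$$
set $x_i^{t+1}:=\frac12-\delta$ when $x_i^t\le\frac12$, and $x_i^{t+1}:=\frac12+\delta$ when $x_i^t>\frac12$.
- *Gradient step.* If (3) fails, set $x_i^{t+1}:=\Pi_{[0,1]}(x_i^t-\alpha d_i^t)$.
- *Dual step.* In both cases, set $y_i^{t+1}:=y_i^t+\beta g(x_i^t)$.

Since $g\le0$, no multiplier ever increases.

#### 3.2.2 Convergence Analysis

Define

$$r:=\delta\min\{\alpha,\tfrac12\},\qquad M:=\frac{\Theta+1+1/\alpha}{g'(\frac12+r)}.$$

The analysis rests on the following statement.

**Proposition 3.2.** *If $y_i^t\le-M$, then $x_i^{t+2}\in\{0,1\}$.*

A multiplier does not move while its coordinate is binary. It therefore stops within two steps of reaching the threshold.

**Corollary 3.3.** *The dual iterates have a finite limit $y^*$, and $y_i^*\ge-M+3\beta g(\frac12)$ for every $i$.*

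**Definition 3.4.** Following [1], we call $x\in[0,1]^n$ *$\epsilon$-binary* if $-\sum_i g(x_i)\le\epsilon$.

**Theorem 3.5** ([1, Theorem 3.7]). *For every $\epsilon>0$, Algorithm 1 produces an $\epsilon$-binary point $x^t$ with*

$$t\ \le\ \frac{\|y^0-y^*\|_1}{\beta\epsilon}\ <\ \infty .$$

*The same quantity bounds the total number of iterates that are not $\epsilon$-binary. In particular, $g(x_i^t)\to0$ for every $i$.*

## 4 Discussion

**Comparison with the original proof.** The argument in [1, Appendix A.4] waits until $y_i^t$ is very negative and $x_i^t$ lies outside $[\frac12-\delta,\frac12+\delta]$. On each side of this interval, it determines the sign of $d_i^t$, proves by induction that the coordinate drifts outward, counts the steps to the endpoint, and adds up the dual decrements along the way. The proof of Proposition 3.2 replaces these stages with one bound on $|d_i^t|$. It never asks in which direction a coordinate moves.

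**The original dual bound.** To control the waiting time, [1] asserts that a coordinate cannot stay in $[\frac12-\delta,\frac12+\delta]$ for two successive steps. However, when $|d_i^t|>2\delta$ the perturbation is disabled, and the resulting step may be barely longer than $2\alpha\delta$. This is why our radius $r$ contains the factor $\alpha$. The gap affects [1, Proposition 3.3 and Corollary 3.4], which claim the lower bound

$$b(\delta):=\frac{1+\Theta}{g'(\frac12-\delta)}+\Big(2+\Big\lceil\frac1{2\alpha}\Big\rceil\Big)\beta g(\tfrac12)$$

for all multipliers.

**Proposition 4.1.** *Let $f(x)=2x_1x_2-x_1-x_2$, $g(x)=x^2-x$, $\alpha=\beta=\frac1{40}$ and $\delta=\frac1{100}$. Then $b(\delta)>-151$, but some initial point in $[0,1]^2\times\mathbb R^2_{++}$ gives $y_1^*\le-980$.*

This is Max-Cut on one edge, with the constraint function and step sizes that [1] uses for Max-Cut. The initial point is specially chosen, so the example says nothing about typical runs.

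**Size of the constant.** Theorem 3.5 involves the actual limit $y^*$, so the size of $M$ has no effect on it. We chose $M$ to keep the proof short. Remark A.1 shows that the original form of the dual bound also becomes valid when $b(\delta)$ is replaced by $b(r)$.

## 5 Conclusions

PDBO's multipliers converge because each one stops within two steps of reaching a fixed threshold. The iteration bound then follows by summing the dual updates. The objective enters the argument only through a bound on its partial derivatives, so the same proof covers any differentiable extension of $F$ with bounded gradient. As in [1], the guarantee concerns binarity and not the objective value.

## Appendix A: Proofs

Sections A.1 and A.2 form the entire proof of the convergence theorem.

### A.1 Proof of Proposition 3.2

Let $I:=(\frac12-r,\frac12+r)\subset(0,1)$. We claim that for every $s\ge t$,

$$x_i^{s+1}\in(0,1)\quad\Longrightarrow\quad x_i^s\in I. \tag{4}$$

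A step ending in $(0,1)$ is either a perturbation, so that $|d_i^s|\le2\delta\le1$, or a gradient step with inactive projection, so that $\alpha|d_i^s|=|x_i^{s+1}-x_i^s|\le1$. Since $y_i^s\le y_i^t\le-M$,

$$M\,|g'(x_i^s)|\ \le\ |y_i^s\,g'(x_i^s)|\ \le\ \Theta+|d_i^s|\ <\ \Theta+1+\tfrac1\alpha\ =\ M\,g'(\tfrac12+r).$$

By (2), this proves (4).

Now suppose that $x_i^{t+2}\in(0,1)$. Applying (4) twice puts both $x_i^{t+1}$ and $x_i^t$ in $I$. Perturbations land outside $I$, so step $t$ is a gradient step, and

$$\alpha|d_i^t|=|x_i^{t+1}-x_i^t|<2r\le2\alpha\delta.$$

But then all three conditions in (3) hold, so step $t$ is a perturbation. This is a contradiction. $\square$

### A.2 Proof of Corollary 3.3 and Theorem 3.5

If the non-increasing sequence $(y_i^t)_t$ stays above $-M$, it has a limit $y_i^*\ge-M$. Otherwise, let $t\ge1$ be the first index with $y_i^t\le-M$. Proposition 3.2 applies at every index from $t$ onward, so $g(x_i^s)=0$ for all $s\ge t+2$. Hence

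$$y_i^*=y_i^{t+2}\ge y_i^{t-1}+3\beta g(\tfrac12)>-M+3\beta g(\tfrac12).$$

This proves the corollary. Summing the dual steps gives

$$\sum_{t=0}^\infty\Big(-\sum_{i=1}^n g(x_i^t)\Big)=\frac{\|y^0-y^*\|_1}{\beta}.$$

The terms are non-negative, so at most $N:=\lfloor\|y^0-y^*\|_1/(\beta\epsilon)\rfloor$ of them exceed $\epsilon$. In particular, one of $x^0,\dots,x^N$ is $\epsilon$-binary. $\square$

### A.3 Proof of Theorem 3.1

As in [1], we use the multiplier $0$. If $\xi$ minimizes $F$, then $L(\xi,y)=F(\xi)\le f(x)=L(x,0)$ for all $x$ and $y$. Thus $\inf\sup L\le F(\xi)\le\sup\inf L$. The inequality $\sup\inf L\le\inf\sup L$ holds for every function. $\square$

### A.4 Proof of Proposition 4.1

Here $\Theta=2$, so $b(\delta)=-150-\frac{11}{80}$. Take $x_2^0=1$ and $y^0=(\frac1{200},41)$. We choose $x_1^0$ below.

**The second coordinate.** The derivative $(2x_1-1)+41(2x_2-1)$ is at least $1/\alpha$ at $x_2=1$ and at most $-1/\alpha$ at $x_2=0$. Whatever the first coordinate does, $x_2^t$ therefore alternates between $1$ and $0$, and $y_2^t$ stays at $41$.

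**The first coordinate.** Put $v_t:=(-1)^t(x_1^t-\frac12)$ and $z_t:=-y_1^t$. As long as neither the projection nor the perturbation acts on this coordinate, the algorithm reads

$$v_{t+1}=\alpha-(1+2\alpha z_t)v_t,\qquad z_{t+1}=z_t+\beta(\tfrac14-v_t^2). \tag{5}$$

We first find a solution of (5) with $v_t\in[0,\alpha]$ for all $t\ge1$, by the standard nested-interval argument. Regard $v_t$ and $z_t$ as continuous functions of $v_0\in[0,2\alpha]$. On this interval,

$$z_1\ge-\tfrac1{200}+\tfrac1{40}\big(\tfrac14-\tfrac1{400}\big)>0.$$

Also $v_1=\alpha$ at $v_0=0$, and $v_1<0$ at $v_0=2\alpha$. So $v_1$ maps some closed subinterval $J_1$ onto $[0,\alpha]$.

Suppose that $J_1\supseteq\dots\supseteq J_t$ are closed intervals with $v_s(J_s)=[0,\alpha]$ for $s\le t$. On $J_t$ we have $z_t\ge z_1>0$. Hence $v_{t+1}=\alpha$ where $v_t=0$, and $v_{t+1}<0$ where $v_t=\alpha$. By continuity, $v_{t+1}$ maps some closed interval $J_{t+1}\subseteq J_t$ onto $[0,\alpha]$. Any $v_0\in\bigcap_tJ_t$ gives the required solution, and along it $z_t\to\infty$.

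Set $x_1^0:=\frac12+v_0$. We check that the algorithm follows this solution as long as $z_t<980$. The projection is inactive because $0\le v_t\le\frac1{20}$ for all $t$. Step $0$ is not a perturbation because $y_1^0>0$. For $t\ge1$, (5) gives $\alpha\le(1+2\alpha z_t)(v_t+v_{t+1})$, and so

$$|d_1^t|=|1-2z_tv_t|=\frac{v_t+v_{t+1}}{\alpha}\ \ge\ \frac1{1+2\alpha z_t}\ >\ \frac1{50}=2\delta .$$

Thus no perturbation occurs before $z_t\ge980$, and $y_1^*\le-980$. $\square$

**Remark A.1** (Repairing the original constant). In the general setting, the forward argument of [1] gives $y_i^*\ge b(r)$. Let $T$ be the first index with $y_i^T\le-(1+\Theta)/g'(\frac12+r)$; if there is none, the bound is immediate. The last paragraph of Section A.1 shows, using only $y_i^T\le0$, that $x_i^T$ and $x_i^{T+1}$ cannot both lie in $I$.

For $s\ge T$, we have $d_i^s\le-1$ if $x_i^s\ge\frac12+r$, and $d_i^s\ge1$ if $x_i^s\le\frac12-r$. A perturbation from such a point requires $\delta=\frac12$, and then it lands on the nearer endpoint. So once the coordinate is outside $I$, each step moves it outward by at least $\alpha$ or puts it at the nearer endpoint, where it stays. At most $2+\lceil\frac1{2\alpha}\rceil$ nonzero dual steps therefore separate $y_i^{T-1}$ from $y_i^*$, which gives $y_i^*\ge b(r)$.
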